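# Worst-Case Equilibria of Adversarial Prediction: Quadratic Support for F-score, Exponential for Jaccard

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Zhang and Yu (2017) reduced the adversarial prediction game for F-score on $n$ examples from $2^n$ variables to $n^2$ sufficient statistics. An instance of the game is specified by only $n$ potentials, which suggests that a further reduction is possible. We show that, for exact solutions in the worst case, it is not. There are potentials, learnable from data with a single feature, for which every optimal predictor randomizes over $\Omega(n^2)$ labelings. Exact solution therefore needs $\Omega(n^2)$ linear statistics, even if they are tailored to the instance, and $\Omega(n^2)$ rounds of constraint generation. For the Jaccard index we give an instance on which the smallest support of an $\epsilon$-optimal predictor is $\min\{1/\epsilon,2^n\}^{\Theta(1)}$, for all $\epsilon$ below a fixed inverse polynomial. In contrast, the iteration count for F-score can be improved substantially: for fixed potentials and unit entropy regularization, a different norm lowers it from $O(n^4\log\frac1\epsilon)$ to $O(\log\frac1\epsilon)$.

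## 1 Introduction

Many games in machine learning have exponentially many pure strategies but a short description. Adversarial prediction under a multivariate score $\ell$ [2] is a typical case. A predictor chooses a set $z\subseteq[n]$ of examples to label positive, an adversary chooses the true set $y$, and the learned model enters through potentials $\psi\in\mathbb R^n$. The resulting game is

$$V(\psi)=\min_p\max_q\ \mathbb E_{y\sim p,\,z\sim q}\big[\ell(y,z)-\psi(y)\big],\qquad \psi(y)=\sum_{k\in y}\psi_k. \tag{1}$$

Two methods are used to solve it. Wang et al. [2] use constraint generation, also called double oracle, which adds best responses one at a time. It can be fast only if some equilibrium has small support. Shi, Zhang and Yu [1] instead replace each distribution in the F-score game by $n^2$ expectations, of the kind used for Bayes-optimal prediction in [3]. They then apply a stochastic saddle-point method, Breg-SVRG. Fathony and Kolter [4] extend this reduction to scores that are affine in $|y\cap z|$ once $|y|$ and $|z|$ are fixed. That class excludes the Jaccard index.

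The closest lower bounds are due to M. Zhang. The F-score matrix has rank $n^2-n+2$ and convex calibration dimension $\Theta(n^2)$ [5], and both quantities are $\Theta(2^n)$ for the Jaccard index [6]. These results concern arbitrary label distributions, so the hard distribution can be chosen freely. In (1) only $n$ numbers can be chosen, and the players determine the distributions. Rank bounds the smallest equilibrium support from above but not from below. Klein and Young [7] derive iteration bounds from support bounds for general matrix games, and exponential bounds for double oracle are known on specially built stochastic games [8]. We know of no earlier superlinear lower bound on equilibrium support in (1), for either score.

This paper makes three contributions.

(a) For F-score, some potentials force every optimal predictor to use $\Omega(n^2)$ labelings (§3). The reduction of [1] is thus optimal, up to a constant, among exact reductions by linear statistics.

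(b) For the Jaccard index, some potentials force every optimal predictor to use $2^{\Omega(n)}$ labelings, so there is no such reduction of polynomial size (§4). Below a fixed inverse polynomial accuracy, we determine the support size up to a constant in the exponent.

(c) For fixed potentials, the F-score reformulation has smoothness constant $2$ in a norm compatible with the KL-divergence (§5). The constant obtained in [1] is $O(n^2)$.

## 2 Prediction Games and Sufficient Statistics

This section fixes notation and relates support size to the size of a reformulation.

**Scores.** We identify subsets of $[n]$ with their indicator vectors and call the elements of $[n]$ items. The two scores are

$$F(y,z)=\frac{2|y\cap z|}{|y|+|z|},\qquad J(y,z)=\frac{|y\cap z|}{|y\cup z|}.$$

Both equal $1$ at $(\emptyset,\emptyset)$, following the convention of [1]. A distribution used as an argument denotes an expectation, as in $\ell(y,q)$ or $\psi(p)$.

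**Support size.** A predictor $q$ is *$\epsilon$-optimal* if $\ell(y,q)-\psi(y)\ge V(\psi)-\epsilon$ for all $y$. Let $N_\epsilon(\psi)$ be the smallest support size of an $\epsilon$-optimal predictor. Recall that any two optimal strategies form an equilibrium: each is supported on best responses to the other.

**Training.** Given a feature matrix $X$ with $n$ columns, labels $\tilde y$ and $\lambda>0$, the learned potentials in [1] are $X'\theta^*/n$, where

$$\theta^*=\arg\max_\theta\ -\tfrac\lambda2\|\theta\|_2^2+\tfrac1n\theta'X\tilde y+V(X'\theta/n). \tag{2}$$

**Linear statistics.** Call a map $\phi:2^{[n]}\to\mathbb R^d$ *$\epsilon$-sufficient at $\psi$* if some attainable value of $\mathbb E_q\phi$ guarantees that $q$ is $\epsilon$-optimal. This is a minimal requirement on a reformulation that represents $q$ by expectations, and $\phi$ is allowed to depend on $\psi$. By Carathéodory's theorem, every attainable value is attained with at most $d+1$ sets. This proves the following.

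**Lemma 1.** *If $\phi:2^{[n]}\to\mathbb R^d$ is $\epsilon$-sufficient at $\psi$, then $d\ge N_\epsilon(\psi)-1$.*

The statistics of [1] are $\beta_u=\frac1u\mathbb E_q\big[z\,\mathbb 1\{|z|=u\}\big]\in\mathbb R^n$ for $u\in[n]$. They range over

$$S=\{\beta\ge0:\ \mathbf 1'\beta\le1,\ \ u\beta_{uk}\le\mathbf 1'\beta_u\ \text{ for all }u,k\},$$

and they determine $F(y,q)$ for every $y$. Hence $N_0(\psi)\le n^2+1$ for F-score.

**The empty set.** It is convenient to build equilibria of the *restricted game*, in which both players must choose nonempty sets.

**Lemma 2.** *Let $\ell\in\{F,J\}$. Let $(p,q)$ be an equilibrium of the restricted game with potentials $\psi$ and value $V_0>0$, and put $v=\max_z\ell(p,z)$. Then*

$$\hat p=\frac{p+v\,\delta_\emptyset}{1+v},\qquad \hat q=\frac{q+V_0\,\delta_\emptyset}{1+V_0}$$

*is an equilibrium of (1) with potentials $\psi/(1+V_0)$.*

*Proof.* Against $\hat p$, the empty set scores $v/(1+v)$ and a nonempty $z$ scores $\ell(p,z)/(1+v)$. Against $\hat q$, the empty set has payoff $V_0/(1+V_0)$ and a nonempty $y$ has payoff $(\ell(y,q)-\psi(y))/(1+V_0)$. So both supports consist of best responses. ∎

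## 3 A Quadratic Lower Bound for F-score

We first state the result and its consequences, and then reduce it to the construction of one symmetric equilibrium.

**Theorem 1.** *Let $\ell=F$. There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.*

*(a) The set $\mathcal H=\{\psi:N_0(\psi)\ge cn^2\}$ is nonempty and open.*

*(b) Some rational $\psi$ of bit length $\mathrm{poly}(n)$ satisfies $N_\epsilon(\psi)\ge cn^2$ with $\epsilon=2^{-\mathrm{poly}(n)}$.*

*(c) For every $\lambda>0$, there is a training set with one real feature whose learned potentials (2) lie in $\mathcal H$.*

**Corollary 1.** *For $\psi\in\mathcal H$:*

*(a) Every $0$-sufficient statistic has dimension $\Omega(n^2)$.*

*(b) Every optimal $\beta\in S$ has $\Omega(n^2)$ entries with $0<u\beta_{uk}<\mathbf 1'\beta_u$.*

*(c) Constraint generation, started from $O(n)$ labelings and adding $O(1)$ per round, needs $\Omega(n^2)$ rounds to reach an exact equilibrium, however ties are broken.*

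*Proof.* Part (a) is Lemma 1. Part (c) holds because the output is supported on the generated labelings. For (b), let $f_u$ count such entries of $\beta_u$. If $\beta_u\ne0$, then $u\beta_u/\mathbf 1'\beta_u$ lies in a face of dimension at most $f_u$ of the integral polytope $\{x\in[0,1]^n:\mathbf 1'x=u\}$. It is therefore a mixture of at most $f_u+1$ sets of size $u$. So $N_0(\psi)\le\sum_uf_u+n+1$. ∎

**An equilibrium with many sizes.** A set $y$ *splits* $C$ if $\emptyset\ne y\cap C\ne C$. Let $\mathrm{sz}(p)$ be the set of sizes of those sets in the support of $p$ that split $C$. The following is proved in Appendix A.

**Proposition 1.** *For all large $n$ there are a set $C$ with $|C|\ge n/2$, potentials $\psi^\circ\in[-\frac12,\frac12]^n$ that are constant on $C$, and an equilibrium $(p,q)$ of the restricted F-score game with value $V_0>0$, such that:*

*(i) $p$ and $q$ are invariant under permutations of $C$;*

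*(ii) $|\mathrm{sz}(p)|=\Omega(n)$;*

*(iii) $|\mathrm{sz}(q)|\ge|R|$, where $R$ is the set of sizes of the adversary's best responses to $q$.*

**Cancelling a perturbation.** We will perturb the potentials inside $C$. By (iii), the predictor can cancel the perturbation. By (ii), every optimal predictor must do so at $\Omega(n)$ sizes simultaneously. The next lemma shows that the costs of these sizes add up. It is a form of the bound on the zeros of a rational matrix function by its McMillan degree [9].

**Lemma 3.** *Let $W$ be a finite-dimensional real vector space, let $v_1,\dots,v_N\in W$ and $u_1,\dots,u_N\ge0$, and let $E$ be a finite set of positive numbers. Suppose that for every $\xi\in W$ there is $w\in\mathbb R^N$ with*

$$\sum_{a=1}^N\frac{w_av_a}{s+u_a}=\xi\qquad\text{for all }s\in E.$$

*Then $N\ge|E|\dim W$.*

*Proof.* Let $D=\mathrm{diag}(u_a)$, and let $Z:\mathbb R^N\to W$ have columns $v_a$. Choosing $w$ for each vector of a basis gives a linear map $L$ with $Z(sI+D)^{-1}L=I_W$ for all $s\in E$. For $x=(sI+D)^{-1}L\xi$ we have $Zx=\xi$, and so

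$$(LZ-D)x=L\xi-Dx=sx.$$

The map $\xi\mapsto x$ is injective. Thus each $s\in E$ is an eigenvalue of the $N\times N$ matrix $LZ-D$, with an eigenspace of dimension at least $\dim W$. ∎

*Proof that $\mathcal H$ is nonempty.* Take the equilibrium of Proposition 1. Let $W$ be the space of vectors supported on $C$ with zero sum.

Fix $u\in\mathrm{sz}(q)$ and distinct $k,k'\in C$. By (i), two sets of size $u$ in the support of $q$ differ by $e_k-e_{k'}$. Hence there is a signed measure $\nu_u(\xi)$ on such sets, linear in $\xi\in W$, with total mass zero and first moment $\xi$.

Square Cauchy matrices are nonsingular. So by (iii) there are numbers $c_u$ with $\sum_{u\in\mathrm{sz}(q)}2c_u/(s+u)=1$ for all $s\in R$. For small $\xi$, the measure $q_\xi=q+\sum_uc_u\nu_u(\xi)$ is a distribution with the same support as $q$, and

$$F(y,q_\xi)-(\psi^\circ+\xi)(y)=F(y,q)-\psi^\circ(y)\qquad\text{whenever }|y|\in R.$$

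Nonempty sets of other sizes have payoff strictly above $V_0$ at $\xi=0$, and hence for small $\xi$. So $(p,q_\xi)$ is an equilibrium for $\psi^\circ+\xi$ with value $V_0$. By Lemma 2, the same $\hat p$ is optimal in (1) for $\psi_\xi=(\psi^\circ+\xi)/(1+V_0)$, for all small $\xi\in W$.

Now let $q'$ be any optimal predictor for $\psi_\xi$. All sets in the support of $\hat p$ have the same payoff against $q'$. For $s\in\mathrm{sz}(p)$, compare two such sets of size $s$ that differ by $e_k-e_{k'}$. This gives

$$\sum_zq'(z)\frac{2(z_k-z_{k'})}{s+|z|}=\frac{\xi_k-\xi_{k'}}{1+V_0}.$$

Let $\bar z$ be the orthogonal projection of $z$ on $W$, and put $w=2(1+V_0)q'$. Since the vectors $e_k-e_{k'}$ span $W$,

$$\sum_z\frac{w(z)\,\bar z}{s+|z|}=\xi\qquad\text{for all }s\in\mathrm{sz}(p). \tag{3}$$

For a family $T$ of sets, the vectors $\xi$ for which (3) has a real solution supported on $T$ form a subspace of $W$. By Lemma 3, this subspace is proper whenever $|T|<(|C|-1)|\mathrm{sz}(p)|$. There are finitely many families, so some arbitrarily small $\xi$ avoids all these proper subspaces. For this $\xi$,

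$$N_0(\psi_\xi)\ge(|C|-1)\,|\mathrm{sz}(p)|=\Omega(n^2).\qquad∎$$

The remaining claims of Theorem 1 are proved in Appendix B.

**Discussions.** As in [5], the construction has a core of likely items and a block of exchangeable ones, and it uses the nonsingularity of Cauchy matrices. The additional difficulty is that $p$ must be the adversary's own optimal choice. We handle this with a fixed-point argument, and then obtain the potentials as in Edmonds' greedy construction for submodular functions [10]. We have not optimized $c$, which is very small.

High accuracy is necessary in Theorem 1(b). On each dyadic range of $u$, expand $1/(s+u)$ in a geometric series about the midpoint. Truncating after $D$ terms gives relative error at most $3^{-D}$. So $F$ is entrywise within $3^{-D}$ of a matrix of rank $O(nD\log n)$, and Lemma 1 gives $N_\epsilon=O(n\log n\log\frac1\epsilon)$. A quadratic lower bound can therefore hold only for $\epsilon\le2^{-\Omega(n/\log n)}$.

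## 4 An Exponential Lower Bound for the Jaccard Index

Although $J=F/(2-F)$ pointwise, the Jaccard game needs far larger supports.

**Theorem 2.** *Let $\ell=J$. There are absolute constants $c,c'>0$ such that, for all sufficiently large $n$, some $\psi$ with at most two distinct entries satisfies*

$$N_\epsilon(\psi)\ge\min\{1/\epsilon,\,2^n\}^{c}\qquad\text{for all }0\le\epsilon\le n^{-c'}.$$

*In particular, $N_0(\psi)\ge2^{cn}$.*

The proof is in Appendix C. It builds an equilibrium in which the adversary sometimes plays a core together with a uniformly random subset of the other items. A nearly optimal predictor must nearly equalize all these sets. Because $J$ is nonlinear in $|y\cap z|$, this forces the predictor to be an approximate combinatorial design of high strength. A quantitative version of the rank bound for designs of Ray-Chaudhuri and Wilson [11] then applies.

**Discussions.** Sampling from an optimal strategy gives $N_\epsilon=O(n/\epsilon^2)$ [12, 13], and trivially $N_\epsilon\le2^n$. Theorem 2 is therefore tight up to the constant in the exponent, throughout its range.

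By Lemma 1, the Jaccard game has no reformulation with $\mathrm{poly}(n,\log\frac1\epsilon)$ linear statistics. Likewise, constraint generation cannot reach accuracy $\epsilon$ in $\mathrm{poly}(n,\log\frac1\epsilon)$ rounds, even with an exact best-response oracle.

## 5 The Condition Number of the F-score Reformulation

While the number of statistics in [1] is optimal, the number of iterations is not. For fixed potentials, and up to affine terms, the regularized problem in [1] is

$$\min_{\alpha\in S}\max_{\beta\in S}\ B(\alpha,\beta)+\mu\,\mathrm{Ent}(\alpha)-\mu\,\mathrm{Ent}(\beta),\qquad B(\alpha,\beta)=\sum_{s,u}\frac{2su}{s+u}\alpha_s'\beta_u+(\mathbf 1'\alpha)(\mathbf 1'\beta),$$

where $\mathrm{Ent}(\alpha)=\sum_{s,k}\alpha_{sk}\log\alpha_{sk}$. Take $\mu=1$. Suppose that $B$ is an average of $L$-smooth convex-concave components, with $L\ge1$, in a norm for which $\mathrm{Ent}$ is $1$-strongly convex. Then Breg-SVRG shrinks its bound on the expected gap by a factor $\epsilon$ in $O(L^2\log\frac1\epsilon)$ exact proximal steps [1, Theorem 1]. With the $\ell_1$ norm, [1] obtains $L^2=O(n^4)$.

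The $\ell_1$ analysis does not use the constraints $s\alpha_{sk}\le\mathbf 1'\alpha_s$. They can be exploited through the local norm of the entropy, a standard device for matrix games (see, e.g., [14]).

**Theorem 3.** *Define*

$$\|\alpha\|^2=\max\Big\{\|\alpha\|_1^2,\ \sum_k\Big(\sum_s\sqrt s\,|\alpha_{sk}|\Big)^2\Big\}.$$

*Then $\mathrm{Ent}$ is $1$-strongly convex on $S$ in this norm, and $|B(\alpha,\beta)|\le2\|\alpha\|\|\beta\|$ for all $\alpha,\beta\in\mathbb R^{n\times n}$.*

*Proof.* The bound on $B$ follows from $2su/(s+u)\le\sqrt{su}$ and Cauchy–Schwarz over $k$.

At a positive $\alpha\in S$, the Hessian form of $\mathrm{Ent}$ is $\sum_{s,k}x_{sk}^2/\alpha_{sk}$. It is at least $\|x\|_1^2$ because $\mathbf 1'\alpha\le1$. For each $k$ we also have $\sum_ss\alpha_{sk}\le\sum_s\mathbf 1'\alpha_s\le1$, so

$$\Big(\sum_s\sqrt s\,|x_{sk}|\Big)^2\le\Big(\sum_ss\alpha_{sk}\Big)\sum_s\frac{x_{sk}^2}{\alpha_{sk}}\le\sum_s\frac{x_{sk}^2}{\alpha_{sk}}.$$

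Summing over $k$ shows that the Hessian form is at least $\|x\|^2$. ∎

**Computational complexity.** Treating $B$ as a single component gives $L=2$. The same KL proximal update is then needed only $O(\log\frac1\epsilon)$ times. For general $\mu$, dividing the objective by $\mu$ gives $O((1+\mu^{-2})\log\frac1\epsilon)$ updates.

A full gradient takes $O(n)$ products with the Hankel matrix $(1/(s+u))_{s,u}$, which costs $O(n^2\log n)$ arithmetic operations by the fast Fourier transform. Up to logarithms, this is the cost of one proximal update in [1].

## 6 Conclusions and Future Work

In the worst case, the exact F-score game needs $\Theta(n^2)$ labelings and linear statistics, and the exact Jaccard game needs $2^{\Theta(n)}$. These bounds concern the representation of strategies. They do not exclude smaller formulations with nonlinear decoding, or faster ways to compute the value alone. We leave open whether the value of the Jaccard game is computable in polynomial time, and whether constraint generation always solves the F-score game in polynomially many rounds.

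## A Proof of Proposition 1

Throughout, $n$ is sufficiently large. Set

$$r=\lfloor n/10^8\rfloor,\quad t=400r,\quad \omega=\tfrac19,\quad \kappa=\tfrac1{36t},\quad \zeta=\tfrac1{300},\quad \eta=10^{-4}.$$

Partition $[n]$ into a core $A_0$ of size $t$, groups $A_1,\dots,A_r$ of size $4$, and the remainder $C$, of size $m\ge10^5t$. The prefix $A_0\cup\dots\cup A_i$ has size $t_i=t+4i\le1.01t$. Let $\mathcal U(i,s)$ be the uniform distribution on sets of size $s$ that consist of this prefix and a subset of $C$. Let $I_y$ and $I_z$ be the sets of integers in $[3t,5t]$ and $[5t/4,11t/4]$, respectively.

A *state* consists of a distribution $a$ on $\{0,\dots,r\}$, distributions $\sigma_0,\dots,\sigma_r$ on $I_y$, and distributions $\rho_0,\dots,\rho_r$ on $I_z$. Fix the weights $b_0=1-2\zeta$, $b_r=\zeta$, and $b_j=\zeta/(r-1)$ for $0<j<r$. A state defines the strategies

$$p\ \propto\ \sum_{i,s}a_i\sigma_i(s)\,\mathcal U(i,s)+\omega\sum_{k\in C}\delta_{\{k\}},\qquad q=\sum_{j,u}b_j\rho_j(u)\,\mathcal U(j,u).$$

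Both satisfy (i). We study best responses in an arbitrary state and then choose the state.

### A.1 The predictor's best responses

Here $\mathbb E$ is over $(i,s)$ with law $a_i\sigma_i(s)$, and $\gamma=(s-t_i)/m\in(0,\eta]$. Define

$$h(u)=\frac\omega{u+1}+\mathbb E\frac\gamma{s+u},\qquad H_l(u)=\mathbb E\frac{\mathbb 1\{i\ge l\}}{s+u}-h(u)\quad(0\le l\le r+1).$$

Up to a common positive factor, a set $z$ of size $u\ge1$ scores $uh(u)+\sum_l|z\cap A_l|H_l(u)$ against $p$. Since $H_l$ is nonincreasing in $l$, this is at most $\max_j\Pi_j(u)$, where

$$\Pi_j(u)=uh(u)+\sum_{l=0}^j|A_l|H_l(u)\qquad(-1\le j\le r).$$

Sets in the support of $\mathcal U(j,u)$ score exactly $\Pi_j(u)$. For $j\ge0$, rearranging gives

$$\Pi_j(u)=\omega-\frac{\omega(t_j+1)}{u+1}+\mathbb E\Big[\gamma+\frac{c_j}{s+u}\Big],\qquad c_j=t_{\min(i,j)}-\gamma(s+t_j)\in[0.99t,1.01t]. \tag{4}$$

**Lemma 4.** *In every state:*

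*(a) For $j\ge0$, the maximum of $\Pi_j$ over positive integers is attained, and only in $I_z$.*

*(b) If $(j,u)$ maximizes $\Pi_j(u)$ jointly, then $j\ge0$ and $H_j(u)>0>H_{j+1}(u)$. In particular, $a_j>0$, and $u$ determines $j$.*

*Proof.* (a) By (4),

$$(u+1)(u+2)\big(\Pi_j(u+1)-\Pi_j(u)\big)=\omega(t_j+1)-\mathbb E\Big[c_j\frac{(u+1)(u+2)}{(s+u)(s+u+1)}\Big].$$

The fraction increases in $u$ and decreases in $s$. For $u\le5t/4$ it is at most $(5/17)^2+o(1)<0.09$, so the right side is positive. For $u\ge11t/4$ it is at least $(11/31)^2>0.125$, so the right side is negative.

(b) We have $\Pi_{-1}\le\omega+\eta$, whereas (4) gives $\Pi_0(2t)>\omega+0.08$. Thus $j\ge0$ and $u\in I_z$. Maximality, together with $H_{r+1}=-h<0$, gives $H_j(u)\ge0\ge H_{j+1}(u)$.

Suppose that $H_{j+1}(u)=0$, so $j<r$. Put $\Gamma=\omega/((u+1)(u+2))$. Using $\Pi_j(u-1)\le\Pi_j(u)$, the convexity of $c_j/(s+u)$ in $u$, and $t_j+1<u$, we get

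$$\Pi_j(u+1)-\Pi_j(u)\ \ge\ \Pi_j(u+1)-2\Pi_j(u)+\Pi_j(u-1)\ \ge\ -\frac{2(t_j+1)}u\,\Gamma\ >\ -2\Gamma.$$

On the other hand, $H_{j+1}(u)=0$ means that $\mathbb E[\mathbb 1\{i>j\}/(s+u)]=h(u)\le(\omega+\eta)/(u+1)$. Hence

$$H_{j+1}(u+1)=\Gamma-\mathbb E\frac{\mathbb 1\{i>j\}-\gamma}{(s+u)(s+u+1)}\ \ge\ \Gamma-\frac{\omega+\eta}{(u+1)(3t+u+1)}\ \ge\ \frac\Gamma2,$$

where we used $(u+2)/(3t+u+1)\le0.48$. It follows that $\Pi_{j+1}(u+1)=\Pi_j(u+1)+4H_{j+1}(u+1)>\Pi_j(u)$, a contradiction.

If $H_j(u)=0$, then $(j-1,u)$ is also a joint maximizer, and what we have just proved excludes this. Finally, $H_j(u)-H_{j+1}(u)=\mathbb E[\mathbb 1\{i=j\}/(s+u)]$ is positive only if $a_j>0$. ∎

### A.2 The adversary's preferred sizes

Here $\mathbb E$ is over $(j,u)$ with law $b_j\rho_j(u)$, and $\delta=(u-t_j)/m\in(0,\eta]$. For real $s\ge1$ define

$$g(s)=\mathbb E\frac\delta{s+u},\qquad G_l(s)=\mathbb E\frac{\mathbb 1\{j\ge l\}-\delta}{s+u},\qquad \Phi_i(s)=s\big(g(s)+\kappa\big)+\sum_{l=0}^i|A_l|G_l(s),$$

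for $0\le l\le r$ and $-1\le i\le r$. A set $y$ of size $s\ge1$ satisfies

$$\tfrac12F(y,q)=sg(s)+\sum_l|y\cap A_l|\,G_l(s). \tag{5}$$

**Lemma 5.** *In every state:*

*(a) Each $G_l$ is strictly decreasing, and $\Phi_{-1}$ is positive and strictly increasing.*

*(b) For $i\ge0$, the function $\Phi_i$ is strictly convex, with real minimizer $x_i\in(3.1t,4.9t)$.*

*(c) For $1\le i\le r$, we have $1/400\le x_i-x_{i-1}\le1/2$.*

*Proof.* (a) We have $-G_l'(s)\ge\zeta(s+11t/4)^{-2}-\eta(s+5t/4)^{-2}$, which is positive because $\zeta>(11/5)^2\eta$. The claim about $\Phi_{-1}$ is immediate.

(b) Rearranging gives

$$\Phi_i(s)=\kappa s+\mathbb E\Big[\delta+\frac{d_i}{s+u}\Big],\qquad d_i=t_{\min(i,j)}-\delta(u+t_i)\in[0.99t,1.01t].$$

So $\Phi_i'=\kappa-\Psi_i$, where $\Psi_i(s)=\mathbb E[d_i/(s+u)^2]$ is strictly decreasing. Moreover,

$$\Psi_i(3.1t)\ge\frac{0.99}{5.85^2\,t}>\kappa>\frac{1.01}{6.15^2\,t}\ge\Psi_i(4.9t).$$

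(c) For $s\in[3t,5t]$ we have $s+u\in[4t,8t]$. Also $\Pr(j\ge i)\in[\zeta,2\zeta]$ and $\eta\le\zeta/8$. Therefore

$$\Psi_i(s)-\Psi_{i-1}(s)=4\,\mathbb E\frac{\mathbb 1\{j\ge i\}-\delta}{(s+u)^2}\in\Big[\frac\zeta{32t^2},\frac\zeta{2t^2}\Big],\qquad -\Psi_i'(s)\in\Big[\frac1{260t^2},\frac1{31t^2}\Big].$$

Since $\Psi_i(x_i)=\Psi_{i-1}(x_{i-1})$, the mean value theorem gives $x_i-x_{i-1}\in[31\zeta/32,130\zeta]\subset[1/400,1/2]$. ∎

In particular, the integer minimizers of $\Phi_i$ are at distance less than $1$ from $x_i$, and they lie in $I_y$.

### A.3 Choosing the state

Map each state to the set of states $(a',\sigma',\rho')$ in which:

- $a'$ is supported on the indices $j\ge0$ that minimize $\max_{u\in I_z}\Pi_j(u)$;
- each $\sigma_i'$ is supported on the minimizers of $\Phi_i$ in $I_y$;
- each $\rho_j'$ is supported on the maximizers of $\Pi_j$ in $I_z$.

This correspondence has nonempty convex values. Its graph is closed because $\Pi_j$ and $\Phi_i$ are continuous in the state. By Kakutani's theorem it has a fixed point, which we use from now on.

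Let $(j,u)$ be a joint maximizer of $\Pi$. By Lemma 4(b), $a_j>0$, so this $j$ also minimizes $\max_u\Pi_j(u)$ over $j\ge0$. Hence all $r+1$ of these maxima are equal, and every pair $(j,u)$ with $\rho_j(u)>0$ is a joint maximizer. Thus $q$ is a best response to $p$.

Applying Lemma 4(b) to all these pairs shows that every $a_j$ is positive and that the $\rho_j$ have disjoint supports. Consequently

$$|\mathrm{sz}(q)|\ge r+1. \tag{6}$$

Since every $a_i$ is positive, $\mathrm{sz}(p)$ contains an integer at distance less than $1$ from each $x_i$. By Lemma 5(c), one integer serves at most $800$ indices. So $|\mathrm{sz}(p)|\ge r/800$, which proves (ii).

### A.4 Choosing the potentials

For $-1\le i\le r$, let $s_i$ minimize $\Phi_i$ over the positive integers, and put $\varphi_i=\Phi_i(s_i)$. Thus $s_{-1}=1$ and $\varphi_{-1}>0$. For $0\le l\le r$ define

$$w_l=\frac{\varphi_l-\varphi_{l-1}}{|A_l|},\qquad \psi^\circ=2(w_l-\kappa)\ \text{ on }A_l,\qquad \psi^\circ=-2\kappa\ \text{ on }C.$$

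From $\Phi_l-\Phi_{l-1}=|A_l|G_l$ and minimality, we get $G_l(s_l)\le w_l\le G_l(s_{l-1})$. Since $|G_l|\le1/t$, this gives $\|\psi^\circ\|_\infty\le\frac12$.

As $G_l$ is strictly decreasing, the same inequalities give $s_{l-1}\le s_l$ and $w_l=G_l(\tau_l)$ for some $\tau_l\in[s_{l-1},s_l]$. The $\tau_l$ are nondecreasing. So for every $s$, the set $\{l:G_l(s)<w_l\}=\{l:\tau_l<s\}$ has the form $\{0,\dots,i\}$ with $i\ge-1$.

For a nonempty $y$ of size $s$, and this $i$, equation (5) yields

$$\tfrac12\big(F(y,q)-\psi^\circ(y)\big)=\Phi_{-1}(s)+\sum_l|y\cap A_l|\big(G_l(s)-w_l\big)\ \ge\ \Phi_i(s)-\varphi_i+\varphi_{-1}\ \ge\ \varphi_{-1}.$$

By the first equality, the value $\varphi_{-1}$ is attained by the singletons in $C$. It is also attained on the support of $\mathcal U(i',s)$ whenever $s$ minimizes $\Phi_{i'}$. Thus $p$ is a best response to $q$, and the value is $V_0=2\varphi_{-1}>0$.

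Conversely, the size of any best response minimizes some $\Phi_i$ over the positive integers. So $R\subset\{1\}\cup(x_0-1,x_r+1)$, and Lemma 5(c) gives $|R|\le r/2+4\le r+1$. Together with (6), this proves (iii). ∎

## B Remaining Claims of Theorem 1

**Openness.** Let $V_T(\psi)$ be the value when the predictor is confined to a nonempty family $T$, and let $V^-=\max_{|T|<cn^2}V_T$. These functions are continuous, so $\mathcal H=\{V>V^-\}$ is open. By §3, it meets the cube $[-1,1]^n$.

**Bit length.** By §2, $V=\max_{|T|\le n^2+1}V_T$. Each such $V_T(\psi)$ is attained at a vertex of a linear program with at most $n^2+2$ variables. The matrix of this program has rational entries of $O(\log n)$ bits, and its right side is affine in $\psi$ with coefficients $0,\pm1$. By Cramer's rule, there is a finite family $\mathcal L$ of affine functions, with rational coefficients of $\mathrm{poly}(n)$ bits, such that $V$ and $V^-$ each agree at every point with a member of $\mathcal L$.

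Cut the cube by all hyperplanes on which two distinct members of $\mathcal L$ agree. By continuity, $V-V^-$ is affine on each resulting cell. Its positive maximum over the cube is therefore attained at a vertex of a cell. This vertex and the maximum are both rational with $\mathrm{poly}(n)$ bits. Taking $\epsilon$ to be half the maximum proves (b).

**One feature.** Choose $\psi\in\mathcal H$ with no zero entries, an optimal adversary $p$, and $\tilde y=\{k:\psi_k>0\}$. Put $\Delta=\psi(\tilde y)-\psi(p)\ge0$. If $\Delta=0$, then $p=\delta_{\tilde y}$, whose only best response is $\tilde y$. This would give $N_0(\psi)=1$, so $\Delta>0$.

Take $X=n\sqrt{\lambda/\Delta}\;\psi'$. In the variable $\vartheta=\theta\sqrt{\lambda/\Delta}$, the objective in (2) is

$$-\tfrac\Delta2\vartheta^2+\vartheta\,\psi(\tilde y)+V(\vartheta\psi).$$

The last term is concave and has supergradient $-\psi(p)$ at $\vartheta=1$. Hence $\vartheta=1$ is the unique maximizer, and the learned potentials are $\psi$. ∎

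## C Proof of Theorem 2

Let $n$ be sufficiently large. Partition $[n]$ into $A$, of size $t=\lfloor n/10^4\rfloor$, and $C$, of size $m\ge9999t$. Let $Y$ be a uniform $2t$-subset of $C$. For some $\omega\in[0.25,0.251]$ to be chosen, set

$$p\ \propto\ \mathrm{law}(A\cup Y)+\omega\sum_{k\in C}\delta_{\{k\}}.$$

The normalizing constant is at most $n$.

### C.1 The predictor's best responses

Let a nonempty $z$ have $a$ items in $A$ and $d$ items in $C$. Its unnormalized score is

$$\Pi(a,d)=\frac{\omega d}{a+d}+\mathbb E\frac{a+X}{3t+d-X},\qquad X=|Y\cap z|.$$

Since $X\le2t$ and $\mathbb EX=2td/m$,

$$0\le\mathbb E\frac{a+X}{3t+d-X}-\frac a{3t+d}\le\frac{2\,\mathbb EX}{t+d}\le0.001. \tag{7}$$

Hence $\Pi(0,d)\le\omega+0.001$. With $x=d/t$, the quantity $\Pi(t,d)-\omega$ is within $0.001$ of

$$\frac1{3+x}-\frac1{4(1+x)}=\frac18-\frac{(x-1)^2}{8(1+x)(3+x)}.$$

The subtracted term on the right exceeds $0.005$ for $x\notin[\frac12,2]$. So every maximizer of $\Pi(t,\cdot)$ lies in $[t/2,2t]$, and the maximum is at least $\omega+0.124$.

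As functions of $\omega$, the scores $\Pi(t,d)$ are at most $n$ lines, whose slopes differ pairwise by at least $n^{-2}$. Choose $\omega$ as the midpoint of the longest linear piece of their upper envelope on $[0.25,0.251]$. One value $d\in[t/2,2t]$ then beats all others by $\Omega(n^{-3})$. Fix this $d$, and let $x=d/t$.

For $d'\ge1$, the function $\Pi(\cdot,d')$ is convex on $[0,t]$. So every $a<t$ falls short of the maximum by at least $0.1/t$. Also $\Pi(a,0)\le\Pi(t,0)$. The best responses to $p$ are therefore exactly

$$\mathcal Z=\{A\cup Z:\ Z\subset C,\ |Z|=d\}.$$

After normalization, every other nonempty set is worse by $\Omega(n^{-4})$. Let $q$ be uniform on $\mathcal Z$.

### C.2 Choosing the potentials

Let $\Lambda(a,e)$ be the score against $q$ of a set with $a$ items in $A$ and $e$ items in $C$. It is affine in $a$. Put $L(e)=\Lambda(t,e)$.

To study $L$, fix $z\in\mathcal Z$ and add the items of $C$ to $A$ in random order. Let $I$ and $U$ be the sizes of the intersection and the union with $z$ after $e$ additions. By exchangeability, $L(e+2)-2L(e+1)+L(e)$ is the expected mixed second difference of $J$ in the next two items. This difference equals

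$$\frac{2I}{U(U+1)(U+2)},\qquad -\frac1{U(U+1)},\qquad\text{or}\qquad 0,$$

according as zero, one or two of these items lie in $z$. For $e\le100t$, the first case has conditional probability at least $0.999$, and $I/(U+2)\ge1/104$. So $L$ is convex on $\{0,\dots,100t\}$.

Set $\kappa=L(2t)-L(2t+1)$. Adding an item outside $z$ lowers $J$ by $I/(U(U+1))$, and adding one inside raises it by $1/U$. At $e=2t$ we have $I=t+X$ and $U=3t+d-X\in[3t,5t]$. Therefore

$$0.03\le t\kappa\le\mathbb E\frac{t(t+X)}{(3t+d-X)^2}\le\frac1{(3+x)^2}+0.001. \tag{8}$$

The last step holds because the integrand is $1$-Lipschitz in $X/t$ for $0\le X\le d$.

It follows that $e=2t$ minimizes $L(e)+\kappa e$. For $e\le100t$ this is convexity. For larger $e$ it follows from $98t\kappa>1\ge L(2t)$.

Let $V_0=\Lambda(0,1)+\kappa=\frac d{m(t+d)}+\kappa\in(0,1)$. Give the items of $C$ potential $-\kappa$, and give the items of $A$ the potential $w$ defined by $L(2t)+2t\kappa-tw=V_0$. The payoff $\Lambda(a,e)+\kappa e-aw$ then equals $V_0$ on the support of $p$. It is at least $V_0$ on every nonempty set, by the following cases.

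- If $a=t$, this is the minimization just proved.
- If $a=0$ and $e\ge2$, then $\Lambda(0,e)\ge\frac{de}{m(t+d+e)}\ge\Lambda(0,1)$.
- If $0<a<t$ and $e\ge1$, interpolate between $a=0$ and $a=t$.
- If $e=0$ and $a\ge1$, the payoff is $a\big(\frac1{t+d}-w\big)$. This is at least $V_0$, because (7) and (8) give

$$t\Big(\frac1{t+d}-w-V_0\Big)\ge\frac1{1+x}-L(2t)-3t\kappa-0.001\ge\frac{3-x}{(1+x)(3+x)^2}-0.005>0.$$

So $(p,q)$ is an equilibrium of the restricted game. Lemma 2 gives an equilibrium $(\hat p,\hat q)$ of (1), for potentials $\psi$ with at most two distinct entries.

### C.3 Nearly optimal predictors are approximate designs

Let $q'$ be $\epsilon$-optimal for $\psi$, and put $D(y)=J(y,q')-\psi(y)-V(\psi)\ge-\epsilon$. Then

$$-\epsilon\le\mathbb E_{\hat p}D=J(\hat p,q')-\max_zJ(\hat p,z)\le0.$$

By the gap in C.1, $q'$ has mass $O(n^4\epsilon)$ outside $\mathcal Z\cup\{\emptyset\}$. Also $\mathbb E_{\hat p}|D|\le2\epsilon$, so $\mathbb E|D(A\cup Y)|=O(n\epsilon)$.

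Let $Z$ be a uniform $d$-subset of $C$, independent of $Y$. All norms and inner products below use these uniform measures. Define $f$ by $q'(A\cup Z)=(1+f(Z))\,\hat q(A\cup Z)$, and define the operator

$$(Kf)(Y)=\mathbb E_Z\big[f(Z)\,\varphi(|Y\cap Z|)\big],\qquad \varphi(X)=\frac{t+X}{3t+d-X}=\frac{4t+d}{3t+d-X}-1.$$

For $y=A\cup Y$ we have

$$D(y)=J(y,q')-J(y,\hat q)=\frac{(Kf)(Y)}{1+V_0}+O(n^4\epsilon).$$

Thus $\mathbb E|Kf|=O(n^4\epsilon)$. Since $|Kf|\le\mathbb E|f|\le3$, we obtain

$$\|Kf\|_2=O(n^2\sqrt\epsilon). \tag{9}$$

We use the standard decomposition of functions on $d$-subsets of $C$, for $d\le m/2$ (see [15]). They form an orthogonal sum $\mathcal V_0\oplus\dots\oplus\mathcal V_d$ of pairwise nonisomorphic irreducible representations of the symmetric group of $C$. The space $\mathcal V_j$ is spanned by the products $\chi(Z)=\prod_{i=1}^j(Z_{k_i}-Z_{k_i'})$ over $j$ disjoint pairs of items. Polynomials of degree at most $j$ lie in $\mathcal V_0\oplus\dots\oplus\mathcal V_j$. Since $K$ commutes with permutations, $K^*K$ acts on $\mathcal V_j$ as a scalar $\sigma_j^2$, with $\sigma_j\ge0$.

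We have $\sigma_0=\mathbb E\varphi\ge1/5$. Now let $1\le j\le t/4$, and fix such a product $\chi$. Each of $Y$ and $Z$ contains exactly one item of every pair with probability at least $(t/4m)^j\ge c_0^j$, where $c_0=10^{-5}$.

Condition on both events and on the parts of $Y$ and $Z$ outside the pairs, and let $X'$ be the overlap of those parts. The two sets then agree on each pair independently with probability $\frac12$. So the conditional mean of $\chi(Y)\chi(Z)\varphi(|Y\cap Z|)$ is $2^{-j}$ times the $j$-th forward difference of $\varphi$ at $X'$. This difference is

$$\frac{(4t+d)\,j!}{\prod_{i=0}^j(3t+d-X'-i)}\ge\frac{j!}{n^j}.$$

Outside these events $\chi(Y)\chi(Z)=0$, and always $|\chi|\le1$. Hence

$$\sigma_j\ge\langle\chi,K\chi\rangle\ge(c_0^2/2)^j\,j!/n^j\ge(c_1j/n)^j$$

for an absolute constant $c_1\in(0,\frac15)$. The last expression decreases in $j$ on this range. Combining it with (9), every polynomial $g$ of degree at most $j$ with $|g|\le1$ on $d$-subsets satisfies

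$$|\mathbb E[fg]|\le O(n^2\sqrt\epsilon)\Big(\frac n{c_1j}\Big)^j\qquad(1\le j\le t/4). \tag{10}$$

### C.4 Counting the support

Let $1\le j\le t/8$ and $B_j=(n/3j)^j$. Then $B_j\ge\max\{2^j,n/3\}$.

Fix $\lfloor m/2\rfloor$ disjoint pairs in $C$, and consider the products $\chi$ over all choices of $j$ of these pairs. Their number $N$ lies between $B_j$ and $6^jB_j$. Under the uniform measure their Gram matrix is diagonal, because swapping a pair that occurs in only one of two products changes the sign. Its diagonal entries are at least $c_0^j$.

Reweighting by $1+f$ changes each entry by at most the bound (10) at degree $2j$. The reweighted Gram matrix is therefore nonsingular provided that

$$N\cdot O(n^2\sqrt\epsilon)\Big(\frac n{2c_1j}\Big)^{2j}c_0^{-j}<1.$$

The left side is at most $B_j^{O(1)}\sqrt\epsilon$. So the condition holds whenever $\epsilon\le B_j^{-c'}$, for a suitable absolute constant $c'$. The reweighted matrix is a sum of matrices of rank at most one, with one term for each set of $\mathcal Z$ in the support of $q'$. Thus

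$$\epsilon\le B_j^{-c'}\quad\Longrightarrow\quad N_\epsilon(\psi)\ge N\ge B_j.$$

For $\epsilon\le n^{-c'}$ the premise holds at $j=1$. Take the largest $j\le t/8$ for which it holds. If $j=\lfloor t/8\rfloor$, then $B_j=2^{\Omega(n)}$. Otherwise $B_j^2\ge B_{j+1}>\epsilon^{-1/c'}$. In both cases $N_\epsilon(\psi)\ge\min\{1/\epsilon,2^n\}^c$ for an absolute constant $c>0$. ∎
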